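\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mr}{min\,rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{BEYOND TRIANGULAR PATTERNS: MINIMAL RANK COMPLETIONS OVER CLASSES OF PARTIAL ORDERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider partial block matrices whose unknown blocks form the
incidence pattern of a poset, and we let both the poset and the block
sizes vary. For every class of posets closed under taking subposets,
and every field with at least 19 elements, the minimal rank can either
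be computed deterministically with polynomially many field operations,
or is NP-hard to compute. There are six obstructions: Kleiner's five
critical posets, and the family of triangular patterns with two extra
unknown blocks. Over infinite fields we also determine the posets for
which the minimal rank is a function of finitely many ranks of block
matrices formed from the data.
\end{abstract}

\noindent{\bf MR Classification:} 15A83, 15A03, 16G20, 68Q25.

\section{Introduction}

Our starting point is the following formula of Woerdeman \cite{W1}:

{\it The partial block matrix ${\cal T}=\{T_{ij}:1\le j\le i\le n\}$ satisfies}
\begin{equation}\label{tri}
\mr{\cal T}=\sum_{k=1}^{n}\rank\,(T_{ij})_{i\ge k,\,j\le k}
-\sum_{k=1}^{n-1}\rank\,(T_{ij})_{i>k,\,j\le k}.
\end{equation}
As explained in \cite{W}, this formula lies behind the relation between
the triangular parts of a matrix and of its inverse, and so behind many
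facts on semiseparable matrices. It has two virtues. It expresses the
minimal rank in ordinary ranks, and it can be evaluated quickly however
many blocks there are and however large they are. We ask which other
patterns share these virtues.

Formulas have been found for banded patterns \cite{W3} and for
$3\times3$ block matrices with unknown diagonal \cite{Ti}. There are
also results for cycles \cite{GW} and for bipartite chordal patterns
with nondegenerate data \cite{BBS}; see \cite{CJRW} for the conjecture
behind much of this work. For unrestricted patterns the problem is
NP-hard \cite{Pe}, and as hard as solving polynomial equations
\cite{Sh}.

The unknown blocks in (\ref{tri}) are described by a linear order, and
we replace it by a partial order. In the square case this gives
precisely the patterns that form an algebra containing the diagonal
matrices. Thus we ask for the lowest rank in a representation
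``algebra plus low rank'', such as triangular plus low rank or block
diagonal plus low rank. The $4\times4$ counterexample in \cite{W} to
the question of Ingerman and Strang belongs to the poset with four
incomparable elements.

Our main result, Theorem \ref{main}, settles the complexity of the
problem for every class of posets closed under taking subposets, over
fields with at least 19 elements. Five of the obstructions are the
posets by which Kleiner \cite{K1} characterized finite representation
type. But finite type does not suffice once the number of blocks may
grow, as it does in (\ref{tri}). Adding just two unknown blocks to a
triangular pattern makes the problem NP-hard, and we show that this is
the only further obstruction. The algorithm is in Section 3 and the
hardness proofs are in Section 4. In Section 5 we show that, over
infinite fields, the existence of a formula like (\ref{tri}) has a
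different boundary.

\section{Minimal ranks and systems of subspaces}

Let $\F$ be a field and $S$ a finite poset. A partial matrix over $\F$
has {\it pattern $S$} if some of its rows and some of its columns carry
labels from $S$, and an entry is unknown exactly when its row has a
label $s$ and its column a label $t$ with $s\le t$. A label may be used
any number of times, including zero. Unlabelled rows and columns are
fully specified. The {\it minimal rank} is the lowest rank of a
completion over $\F$. This includes the minimization of $\rank(A+BXC)$
over block matrices $X$ with $X_{st}=0$ unless $s\le t$, since $A+BXC$
is a Schur complement in
$$\begin{pmatrix}X&I&0\\ I&0&C\\ 0&B&A\end{pmatrix}.$$

Subposets always carry the induced order. We write $(n_1,\dots,n_k)$
for the disjoint union of chains with $n_1,\dots,n_k$ elements. We
write $({\sf N},4)$ for the disjoint union of
${\sf N}=\{a_1<b_1>a_2<b_2\}$ and a chain with four elements. The
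{\it critical} posets are
$$(1,1,1,1),\quad(2,2,2),\quad(1,3,3),\quad(1,2,5),\quad({\sf N},4).$$

\begin{theorem}\label{main}
Fix a field $\F$ and a class ${\cal S}$ of finite posets that is closed
under taking subposets. Consider the problem of finding the minimal
rank, given $S\in{\cal S}$ and a labelled partial matrix with pattern
$S$.
\begin{enumerate}
\item[(i)] Suppose that ${\cal S}$ contains no critical poset, that
$(1,1,\nu)\notin{\cal S}$ for some $\nu\ge1$, and that $|\F|\ge19$.
Then a deterministic algorithm solves the problem in polynomially many
steps, a field operation counting as one step. It runs in polynomial
time when $\F$ is finite or the entries are rational.
\item[(ii)] Suppose that ${\cal S}$ contains a critical poset, or
contains $(1,1,n)$ for all $n$. Then the problem is NP-hard, even for
entries in the prime field of $\F$.
\end{enumerate}
\end{theorem}

The exponent in (i) depends on $\nu$, and we make no attempt to keep it
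small.

\medskip
{\bf Example.} Consider $n\times n$ block matrices in which the block
$(i,j)$ is unknown when $j=i$ or $j\ge i+k$. For $k=1$ the pattern is
triangular. For $k=3$ the poset contains none of $(1,1,1,1)$, $(2,2)$
and $(1,3)$, so (i) applies, uniformly in $n$. For $k=4$ part (ii)
applies. Next, take the class of all posets containing neither
$(1,1,1,1)$ nor $(2,2)$. Part (i) applies to each single member, yet
the class as a whole is NP-hard.
\medskip

We first pass from completions to their kernels. Given a partial matrix
with pattern $S$, let $\Lambda$ be the common kernel of the unlabelled
rows. Let $P_s$ consist of the vectors in $\Lambda$ that vanish in all
coordinates with label $\ge s$. Rows with label $\ge s$ act on $P_s$
through their specified entries only; let $Q_s\subseteq P_s$ be their
common kernel. Both $P_s$ and $Q_s$ increase with $s$. We call a
subspace $K\subseteq\Lambda$ {\it admissible} if
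$$K\cap P_s\subseteq Q_s\qquad\hbox{for all }s\in S.$$
Subspaces of admissible subspaces are admissible.

\begin{lemma}\label{ker}
The minimal rank equals the number of columns minus the largest
dimension of an admissible subspace. Conversely, let $Q_s$ be an
increasing family of subspaces of a finite dimensional space $\Lambda$,
and let $C_s$ be linear maps on $\Lambda$ with $C_sQ_s=0$. Then
$\Lambda$, $Q_s$ and $P_s=\bigcap_{t\ge s}\ker C_t$ arise from a partial
matrix with pattern $S$, which can be found by Gaussian elimination.
\end{lemma}

\begin{proof}
The kernel of a completion is admissible. Now let $K$ be admissible.
The specified part of a row with label $s$ vanishes on $K\cap P_s$, so
on $K$ it is a linear combination of the coordinates with label
$\ge s$. The unknown entries of the row can therefore be chosen to make
it vanish on $K$. For the converse, choose $A_s$ with kernel $Q_s$,
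stack the $A_s$ into $A$ and the $C_s$ into $C$, and take
$\left(\begin{smallmatrix}X&A\\-I&C\end{smallmatrix}\right)$, where
$X_{st}$ is unknown for $s\le t$ and zero otherwise.
\end{proof}

An {\it $S$-space} is a finite dimensional space $N$ with an increasing
family of subspaces $N_s$, $s\in S$. A morphism $f:N\to N'$ is a linear
map with $fN_s\subseteq N_s'$ for all $s$. We write $Q$ for the
$S$-space $(\Lambda;Q_s)$. We need the following classical result; see
also \cite[Chapter 10]{Si} and \cite{AR}.

\begin{theorem}\label{kl}\cite{K1,K2}
If $S$ contains no critical poset, then over any field there are
finitely many indecomposable $S$-spaces up to isomorphism. They are
defined over the prime field and have dimension at most $6$. If
moreover $S$ does not contain $(1,2,2)$, they have dimension at most
$2$.
\end{theorem}

In the rest of this section $S$ contains no critical poset. We adjoin
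to $S$ a new least element $0$ and put $P_0=Q_0=0$; this creates no
incomparable pairs. For an $S$-space $N$ put
$$N^s=\bigcap_{t>s}N_t,\qquad G_s(N)=N^s/N_s,\qquad
\supp N=\{s:G_s(N)\ne0\},$$
where an empty intersection is $N$. Downward induction gives
\begin{equation}\label{supp}
N_s=\bigcap\{N_t:t\in\supp N,\ t\ge s\}.
\end{equation}
So $N$ is determined by its restriction to $\supp N$, and decomposes
exactly when this restriction does. By Dilworth's theorem $S$ is a
union of three chains, and along a chain the numbers $\dim G_s(N)$ add
up to at most $\dim N$. Thus an indecomposable $N$ satisfies
\begin{equation}\label{18}
|\supp N|\le\sum_s\dim G_s(N)\le18 .
\end{equation}
Let ${\cal N}$ be the set of indecomposables with nonempty support, up
to isomorphism. As $N_0$ is always a direct summand of $N$, these are
the indecomposables with $N_0=0$. By (\ref{supp}) and (\ref{18}), one
can list ${\cal N}$ in time polynomial in $|S|$ from a fixed finite
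table.

Each $f\in\Hom(N,Q)$ induces a map $G_s(N)\to\Lambda/P_s$. Let
$W_{s,N}$ be the span of the images of all these maps. Given integers
$m_N\ge0$, $N\in{\cal N}$, take $m_N$ elements of $\Hom(N,Q)$ with
independent indeterminates as coordinates. Let $Y_{s,N}$ be the matrix
formed by the $m_N$ induced maps, placed side by side. Ranks of such
matrices are taken over the field of rational functions.

\begin{proposition}\label{ip}
Let $|\F|\ge19$. The largest dimension of an admissible subspace is the
maximum of $\sum m_N\dim N$ over all $(m_N)$ such that, for every $s$,
the block row $Y_s=(Y_{s,N})_{N\in{\cal N}}$ has full column rank.
\end{proposition}

\begin{proof}
An admissible $K$ is an $S$-space with $K_s=K\cap Q_s=K\cap P_s$, and
$G_s(K)\to\Lambda/P_s$ is injective. So the multiplicities of its
indecomposable summands satisfy the condition.

Conversely, let $(m_N)$ satisfy the condition and put
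$M=\bigoplus N^{\oplus m_N}$. Choose a nonzero maximal minor of each
$Y_s$. By (\ref{18}) their product has degree at most 18 in each
indeterminate, so it is nonzero at some point over $\F$. This gives a
morphism $f:M\to Q$ for which all maps $G_s(M)\to\Lambda/P_s$ are
injective. If $f^{-1}P_t=M_t$ for all $t>s$, then
$f^{-1}P_s\subseteq M^s$, and hence $f^{-1}P_s=M_s$. So this equality
holds for all $s$. It follows that $\ker f=M_0=0$ and that $fM$ is
admissible.
\end{proof}

\section{The polynomial time algorithm}

To use Proposition \ref{ip} we have to compute ranks of matrices with
indeterminates, and to optimize over an unbounded number of
multiplicities. The first lemma handles the ranks when there are few
unknown matrices. Local search has been used for maximal ranks in
\cite{Ge} and \cite{BJP}; here changes of bounded size always reach the
exact maximum.

\begin{lemma}\label{gen}
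Fix $b$ and $d$, and let $|\F|>d$. The generic rank of
$$L(X)=A+\sum_{j=1}^b\sum_{k=1}^dB_{jk}X_jC_{jk},$$
where $X_1,\dots,X_b$ are unknown matrices of arbitrary sizes, can be
computed deterministically with polynomially many field operations.
\end{lemma}

\begin{proof}
Fix a set $\Omega\subseteq\F$ of $d+1$ elements. We claim that at a
point where the rank $\rho$ is less than the generic rank, it can be
raised by overwriting at most $d^2$ entries of each $X_j$ with elements
of $\Omega$. Trying all such changes repeatedly then proves the lemma.

Translate the point to $0$. A nonsingular $\rho\times\rho$ submatrix of
$L(0)$ extends to a square submatrix of size $\rho+1$ whose determinant
is a nonzero polynomial. Replace $L$ by this submatrix, with the
$\rho\times\rho$ block in the leading position. Let $X_j$ be
$\varepsilon$ times a matrix of indeterminates, where $\varepsilon$ is
one more indeterminate. Over the field of rational functions, solve
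$L(X)v=e_{\rho+1}$.

Let the columns of $R_j$ be a basis for the span of
$C_{j1}v,\dots,C_{jd}v$. Choose a maximal minor of $R_j$ of least order
in $\varepsilon$, say in the rows $J_j$, so that $|J_j|\le d$. Put
$\pi_jx=R_j\,R_j[J_j]^{-1}x[J_j]$. Then $\pi_j$ fixes each $C_{jk}v$,
its columns outside $J_j$ are zero, and by Cramer's rule its entries
have nonnegative order. For $X_j'=X_j\pi_j$ we get
$L(X')v=e_{\rho+1}$. The entries of $X'$ have positive order, so the
leading $\rho\times\rho$ block of $L(X')$ is nonsingular. These two
facts show that $L(X')$ is onto.

Thus $\det L$ remains a nonzero polynomial when each $X_j$ is
restricted to the columns $J_j$. The same argument for the transpose
restricts each $X_j$ further to at most $d$ rows. The remaining
polynomial has degree at most $d$ in each entry, so it does not vanish
on any product of sets of size $d+1$. This proves the claim.
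\end{proof}

For the rest of this section $S$ contains neither a critical poset nor
$(1,1,\nu)$, and {\it bounded} means bounded independently of $S$ and
of the data. We write $s\parallel t$ for incomparable elements, and we
call an antichain with three elements a {\it triple}. If
$s\parallel t$, the elements incomparable with both form a chain.
Therefore
\begin{equation}\label{few}
\hbox{every incomparable pair lies in fewer than $\nu$ triples.}
\end{equation}
Put $S_s=\{t:t\parallel s\}$ and $\sigma_s(N)=S_s\cap\supp N$. The next
lemma is a form of a standard splitting argument for posets (cf.\
\cite{Si}).

\begin{lemma}\label{split}
The support of $N\in{\cal N}$ has no partition $L\cup C\cup H$ in which
$L$ and $H$ are nonempty, every element of $L$ is below every element
of $H$, and $C$ is a possibly empty chain. In particular, $\supp N$ is
connected under the relation $\parallel$.
\end{lemma}

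\begin{proof}
Given such a partition, put $Z=\bigcap_{u\in H}N_u$. Then $Z\ne N$, and
$Z\supseteq N^t\ne0$ for $t\in L$. Choose a basis of $N$ adapted both
to $Z$ and to the flag $(N_c)_{c\in C}$. It gives a complement $Z'$ of
$Z$. Every $N_t$ with $t\in L\cup H$ lies in $Z$ or contains $Z$, so
$N=Z\oplus Z'$ is a decomposition, a contradiction. The last statement
is the case $C=\emptyset$, since the components of a poset under
$\parallel$ lie one above the other.
\end{proof}

\begin{lemma}\label{local}
Fix a linear extension of $S$.
\begin{enumerate}
\item[(a)] If $N\in{\cal N}$, $s\in\supp N$ and $t,u\in\sigma_s(N)$,
then boundedly many elements of $S_s$ lie between $t$ and $u$ in the
linear extension. The same holds for any $t,u\in S_s$ with
$t\parallel u$.
\item[(b)] An incomparable pair lies in the support of boundedly many
$N\in{\cal N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
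(a) Let $z\in S_s$ come after $t$ and before $u$. By (\ref{few}), fewer
than $2\nu$ such $z$ are incomparable with $t$ or with $u$. The others
satisfy $t<z<u$, which settles the case $t\parallel u$. If
$t,u\in\supp N$ and $t<z<u$, divide $\supp N$ into the elements $<z$,
those $\parallel z$, and those $\ge z$. By Lemma \ref{split} the middle
part is not a chain. So $z$ forms a triple with two elements of
$\supp N$, and there are at most $\binom{18}{2}\nu$ such $z$.

(b) If $s\parallel t$ are known to lie in $\supp N$, then (a) leaves
boundedly many choices for $\sigma_s(N)$. Now repeat this with the
pairs $(u,s)$, $u\in\sigma_s(N)$, and so on. Since the support is
connected and has at most 18 elements, it has boundedly many possible
values. Each is the support of boundedly many indecomposables.
\end{proof}

\begin{lemma}\label{dom}
Let $N,N'\in{\cal N}$ have $s$ in their supports. Suppose that
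$\sigma_s(N')\ne\emptyset$ and that $t\le u$ for all $t\in\sigma_s(N)$
and $u\in\sigma_s(N')$. Then every linear map $G_s(N')\to W_{s,N}$ is
induced by a morphism $N'\to Q$. In particular,
$W_{s,N}\subseteq W_{s,N'}$.
\end{lemma}

\begin{proof}
Put $Z=\bigcap\{N'_u:u\in\sigma_s(N')\}$. Suppose that
$z\in Z\cap N'^s$ and $z\notin N'_s$. Then $z\in N'_u$ for all
$u\in\supp N'$ with $u\not\le s$. Hence $\F z$ is a direct summand,
complemented by a hyperplane containing $N'_s$. So $N'=\F z=Z$,
contrary to $\sigma_s(N')\ne\emptyset$. It follows that
$(Z+N'_s)\cap N'^s=N'_s$. Thus every functional on $G_s(N')$ is induced
by a functional $\eta$ on $N'$ that vanishes on $Z+N'_s$.

Let $x\in N^s$ and $t\in\supp N$. If $t>s$ then $x\in N_t$, and
otherwise $\eta$ vanishes on $N'_t$. By (\ref{supp}), $\eta(\cdot)x$ is
a morphism $N'\to N$. Composing these morphisms with morphisms $N\to Q$
and taking sums proves the lemma.
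\end{proof}

Fix a linear extension of $S$ and an element $s$. List the
$N\in{\cal N}$ with $s\in\supp N$ as $N_1,\dots,N_l$, in the order of
the last element of $\sigma_s(N)$. The one with support $\{s\}$, which
is the only one with $\sigma_s(N)=\emptyset$, comes first. Write
$Y_{s,i}=Y_{s,N_i}$, and let $\overline W_{s,i}$ be a matrix whose
columns span $W_{s,N_1}+\dots+W_{s,N_i}$. The number $p_{s,i}$ of
columns of $(Y_{s,1},\dots,Y_{s,i})$ satisfies
\begin{equation}\label{eq}
p_{s,i}=p_{s,i-1}+m_{N_i}\dim G_s(N_i).
\end{equation}
For $i\le0$ the matrices are empty and $p_{s,i}=0$. We now replace the
condition on $Y_s$ by conditions that each involve only a short window
of the list.

\begin{lemma}\label{win}
There is a bounded $b$ such that $Y_s$ has full column rank if and only
if, for $i=1,\dots,l$,
\begin{equation}\label{ineq}
p_{s,i}\le\rank\,(\overline W_{s,i-b},\,Y_{s,i-b+1},\dots,Y_{s,i}).
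\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{local}(b), boundedly many members of the list share the
same last element. By Lemma \ref{local}(a) we can therefore choose a
bounded $b$ such that Lemma \ref{dom} applies to $N=N_h$ and $N'=N_j$
whenever $j\ge h+b$.

We drop the index $s$. The inequalities are clearly necessary, and they
are sufficient if $l\le b$. Suppose that they hold and that $l>b$. Put
$\rho_h=\rank(\overline W_h,Y)$, so that $\rho_{l-b}\ge p_l$. Let
$0\le h<l-b$ and $i=h+b$. By Lemma \ref{dom}, adding generic vectors of
$W_{N_{h+1}}$ to all columns of $Y_{i+1},\dots,Y_l$ does not change
$\rho_h$. Now use the maximal rank formula for one unknown block (see
\cite{CJRW}): for a generic $Z$ with $k$ columns,
$$\rank(M_1,M_2+EZ)=\min\{\rank(M_1,M_2,E),\ \rank M_1+k\}.$$
It gives
$$\rho_h=\min\{\rho_{h+1},\
\rank(\overline W_h,Y_{h+1},\dots,Y_i)+p_l-p_i\}\ge\min\{\rho_{h+1},p_l\}.$$
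Hence $\rank Y=\rho_0\ge p_l$.
\end{proof}

The last ingredient is that every triple is a bottleneck of $S$. For a
down-set $A\subseteq S$, let $\partial A$ be the set of elements of $A$
that are incomparable with some element outside $A$.

\begin{lemma}\label{cut}
One can find in polynomial time down-sets
$\emptyset=A_0\subseteq\dots\subseteq A_g=S$ such that each
$\partial A_j$ has bounded size, and each
$B_j=(A_j\setminus A_{j-1})\cup\partial A_{j-1}$ contains boundedly many
triples.
\end{lemma}

\begin{proof}
Number the elements by a linear extension, and put $\kappa=3\nu$. Let
$A(p)$ consist of the first $p$ elements, together with all elements
that are incomparable with more than $\kappa$ of them. These sets
increase with $p$. They are down-sets, because if $z$ precedes $t$ and
$t<u$, then $z\parallel u$ implies $z\parallel t$. Let
$0=p_0<\dots<p_g=|S|$ consist of $0$, $|S|$ and the positions of the
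middle elements of all triples, and put $A_j=A(p_j)$.

Let $p$ be the position of the middle element of a triple $\tau$. Let
$D$ be the set of elements below at least two members of $\tau$, let
$U$ be the set of those above at least two, and let $M$ be the rest.
Then $|M|\le\kappa$ by (\ref{few}). The set $D$ lies before position
$p$ and $U$ lies after it. Moreover, every element of $D$ is below
every element of $U$, through a common member of $\tau$. So every
incomparable pair with positions $\le p$ and $>p$ meets $M$.
Consequently the elements of $A(p)$ after position $p$ lie in $M$.
Also, an element of $\partial A(p)\setminus M$ is among the first $p$
and is incomparable with an element of $M\setminus A(p)$. Thus
$|\partial A(p)|\le\kappa+\kappa^2$.

It follows that only boundedly many elements of $B_j$ have a position
$\le p_{j-1}$ or $\ge p_j$. Every triple in $B_j$ contains two of these
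elements, since its middle element is one of them. Now use (\ref{few}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}(i).}
Form the lists with a linear extension in which every $A_j$ is an
initial segment. By Proposition \ref{ip} and Lemma \ref{win}, we have
to maximize $\sum m_N\dim N$ over integers $m_N$ and $p_{s,i}$ between
$0$ and $\dim\Lambda$, subject to (\ref{eq}) and (\ref{ineq}). In view
of (\ref{eq}), we regard (\ref{ineq}) as a condition on
$p_{s,i-b},\dots,p_{s,i}$ only. For given values it can be tested by
Lemma \ref{gen}, with $d=6$.

Let $N$ be the $i$th member of the list of $s$. We assign the pair
$(s,N)$, and with it the constraints (\ref{eq}) and (\ref{ineq}) with
index $(s,i)$, to {\it stage} $j$, where $j$ is least with
$\{s\}\cup\sigma_s(N)\subseteq A_j$. Then $s\in B_j$, and the stages do
not decrease along a list. Let $I_j$ be the set of variables that occur
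both in a stage $\le j$ and in a stage $>j$.

We claim that $|I_j|$ is bounded. If the list of $s$ has stages on both
sides, then $s\in\partial A_j$, and at most $b$ of the $p_{s,i}$ lie in
$I_j$. Next let $m_N\in I_j$. Then $H=\supp N\setminus A_j$ is
nonempty, and $\{s\}\cup\sigma_s(N)\subseteq A_j$ for some
$s\in\supp N$. By connectedness $\sigma_s(N)\ne\emptyset$, so
$\supp N\cap A_j$ is not a chain. All of $A_j\setminus\partial A_j$
lies below all of $H$. Lemma \ref{split} now shows that
$\supp N\cap\partial A_j$ is not a chain either. By Lemma
\ref{local}(b) there are boundedly many such $N$, which proves the
claim.

We can therefore use dynamic programming over the stages, with one
table entry for each assignment of values to $I_j$. Each term of the
objective is counted in the first stage where its variable occurs. It
remains to optimize within stage $j$ when the variables in
$I_{j-1}\cup I_j$ have given values.

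Call $N$ {\it plain} if its support contains no triple. The support is
then a union of two chains, and two flags have a common adapted basis.
So a plain $N$ has dimension one, and its support is a single element
or an incomparable pair. Only boundedly many $N$ in stage $j$ are not
plain. Indeed, either $m_N\in I_{j-1}\cup I_j$, or all pairs $(s,N)$
belong to stage $j$. In the second case $\supp N\subseteq B_j$, and
Lemmas \ref{cut} and \ref{local}(b) apply.

Call the constraint (\ref{ineq}) {\it plain} if the members
$N_{i-b+1},\dots,N_i$ of its window are plain and the union of their
sets $\sigma_s$ is a chain. Only boundedly many constraints of stage
$j$ are not plain. Indeed, such a window reaches into an earlier stage,
or contains one of the $N$ just counted, or contains two plain members
of stage $j$ whose supports $\{s,t\}$ and $\{s,u\}$ make up a triple in
$B_j$. In a plain window the spaces $W_{s,N_h}$ are nested, by Lemma
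\ref{dom}, and the columns of $Y_{s,h}$ are generic vectors of
$W_{s,N_h}$. The right hand side of (\ref{ineq}) is then the minimum of
$\rank\overline W_{s,h}+p_{s,i}-p_{s,h}$ over $i-b\le h\le i$. So a
plain constraint only says that $p_{s,h}\le\rank\overline W_{s,h}$ for
these $h$.

Now try all values for the $m_N$ of stage $j$ with $N$ not plain, and
for the variables in the constraints that are not plain. There are
polynomially many choices. Each leaves an integer linear program that
consists of bounds on single variables and of the equations (\ref{eq}).
Every remaining variable occurs in at most two equations, with
coefficients $\pm1$. Such programs are solvable in polynomial time, by
the theorem of Edmonds and Johnson \cite{EJ} on generalized matchings;
see \cite[Chapter 36]{Sch}.

The only operations in $\F$ are a bounded number of rounds of Gaussian
elimination to find the spaces involved, and rank computations with
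entries from the fixed set $\Omega$ substituted. For rational data the
bit sizes are thus polynomial. \hfill$\square$

\section{The hard cases}

Both reductions start from the following problem. Given $m\times n$
matrices $y_1,y_2,y_3$ of rank $m$ whose columns are standard unit
vectors, is there a {\it common basis}, that is, a set $I$ of $m$
indices such that the columns $I$ of each $y_t$ are independent? This
is three-dimensional matching, which is NP-complete \cite{Ka}. We
specify partial matrices by the data $\Lambda,Q_s,C_s$ of Lemma
\ref{ker}. Theorem \ref{main}(ii) follows from Propositions \ref{dn}
and \ref{crit}.

\begin{proposition}\label{dn}
Over every field, computing the minimal rank is NP-hard for the family
of patterns $(1,1,n)$, $n\ge1$, with entries in the prime field.
\end{proposition}

\begin{proof}
We use the poset with two isolated elements $a,a'$ and a chain
$c_1<\dots<c_{4n}$. On the vertices $1,\dots,4n$ form a graph with edge
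set $E=E_1\cup\dots\cup E_4$, where for $i=1,\dots,n$ the $i$th edges
of the four {\it layers} $E_1,\dots,E_4$ are
$$(i,\,2n{+}1{-}i),\quad(i,\,3n{+}1{-}i),\quad
(2n{+}1{-}i,\,3n{+}i),\quad(3n{+}1{-}i,\,3n{+}i).$$
This graph consists of $n$ disjoint $4$-cycles. Its perfect matchings
correspond to the sets $I\subseteq\{1,\dots,n\}$: one takes the $i$th
edges of $E_1$ and $E_4$ if $i\in I$, and those of $E_2$ and $E_3$
otherwise. Let the {\it weight} of an edge be the sum of its ends. On
the four layers it has the increasing values $2n+1$, $3n+1$, $5n+1$ and
$6n+1$.

Let the rows of $z$ be a basis of $\ker y_1$. If the columns $I$ of
$y_1$ are a basis, then so are the other columns of $z$. Define block
diagonal maps on $\F^E$ by
$$R=y_1\oplus z\oplus z\oplus y_2,\qquad R'=y_1\oplus z\oplus z\oplus y_3 .$$
Their blocks have $(r_1,\dots,r_4)=(m,n-m,n-m,m)$ rows. Put
$\Lambda=\F^E\oplus\F^E$ and
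$$Q_a=\F^E\oplus0,\quad Q_{a'}=0\oplus\F^E,\quad
C_a(x,x')=R'x',\quad C_{a'}(x,x')=Rx.$$
Identify each edge $e$ with its unit vector. If its ends are
$\beta<\tau$, give the vector $(e,e)$ the {\it level} $\beta$ and the
vector $(e,0)$ the level $\tau$. These vectors form a basis of
$\Lambda$. Let $Q_{c_l}$ be spanned by those of level $<l$. Let
$C_{c_l}$ be the functional that is $1$ on those of level $l$ and $0$
on the others. We show that an admissible subspace of dimension $4n$
exists if and only if there is a common basis.

Let $I$ be a common basis and $M$ its matching. Then
$K=\F^M\oplus\F^M$ is spanned by one basis vector of each level, and
$R$ and $R'$ are injective on $\F^M$. So $K$ is admissible.

Conversely, let $K$ be admissible of dimension $4n$. As $P_a$ and
$P_{a'}$ have codimension $2n$, we get $K=U\oplus U'$ with
$U,U'\subseteq\F^E$ of dimension $2n$. Moreover, $R$ is injective on
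$U$, and $R'$ on $U'$. As $P_{c_l}$ has codimension $4n-l+1$,
\begin{equation}\label{lev}
\dim(K\cap Q_{c_l})\ge l-1 .
\end{equation}
Order $E$ linearly, layer by layer. Let $M$ be the set of pivots of
$U$, that is, of edges that occur as the last nonzero coordinate of a
vector in $U$. Define $M'$ likewise from $U'$. Put
$E_{\le p}=E_1\cup\dots\cup E_p$. By injectivity,
$$|M\cap E_{\le p}|=\dim(U\cap\F^{E_{\le p}})\le r_1+\dots+r_p .$$
Since the weights increase, the total weight $w(M)$ satisfies
\begin{equation}\label{wt}
w(M)\ge m(8n+2)+(n-m)(8n+2)=1+2+\dots+4n,
\end{equation}
with equality only if $|M\cap E_p|=r_p$ for all $p$. The same holds for
$M'$.

Filter $\Lambda$ by the initial segments of $E$. The graded space
associated with $K$ is $K^0=\F^M\oplus\F^{M'}$. Each $Q_{c_l}$ is a
direct sum over the edges, so (\ref{lev}) holds for $K^0$ as well. Make
a list of $4n$ vertices, taking both ends of each edge in $M\cap M'$
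and the larger end of each other edge in $M\cup M'$. Then
$\dim(K^0\cap Q_{c_l})$ is the number of entries less than $l$. Hence
the $j$th smallest entry is at most $j$, and the entries add up to at
most $1+\dots+4n$. On the other hand, they add up to at least
$(w(M)+w(M'))/2$, with equality only if $M=M'$. By (\ref{wt}), equality
holds throughout. So $M=M'$ is a perfect matching, and
$|M\cap E_p|=r_p$.

Let $U_p$ be the projection of $U\cap\F^{E_{\le p}}$ to $\F^{E_p}$. Its
pivot set is $M\cap E_p$, which thus depends only on the order within
$E_p$. A perfect matching is determined by its part in any one layer.
So reordering $E_p$ while keeping the other layers fixed does not
change the pivots of $U_p$. Any coordinate that does not vanish on
$U_p$ becomes a pivot when it is put last. Hence $U_p=\F^{M\cap E_p}$.
For each $p$, the map $R$ takes $U\cap\F^{E_{\le p}}$ bijectively onto
the first $p$ summands of its target, so its $p$th block is bijective
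on $U_p$. The same holds for $R'$. The set $I$ corresponding to $M$ is
therefore a common basis.
\end{proof}

Now let $S$ be critical. We give it a number $d$ and weights $v_s$ as
follows; in ${\sf N}$ the elements are taken in the order
$a_1,a_2,b_1,b_2$.
$$\begin{array}{c|c|l}
S&d&(v_s)\\ \hline
(1,1,1,1)&2&1;\ 1;\ 1;\ 1\\
(2,2,2)&3&1,1;\ 1,1;\ 1,1\\
(1,3,3)&4&2;\ 1,1,1;\ 1,1,1\\
(1,2,5)&6&3;\ 2,2;\ 1,1,1,1,1\\
({\sf N},4)&5&2,1,1,2;\ 1,1,1,1
\end{array}$$
One checks that
\begin{equation}\label{null}
\sum_sv_s=2d,\qquad\sum_{s\le t}v_sv_t=d^2,\qquad
\sum_{t\le s}v_t+\sum_{t\ge s}v_t=d\quad(s\in S).
\end{equation}
A tuple $Z$ of matrices $Z_s$ of size $v_s\times d$ defines an
$S$-space $E(Z)$ on $\F^d$, with $E(Z)_s=\ker Z_{\ge s}$. Here
$Z_{\ge s}$ is obtained by stacking the $Z_t$ with $t\ge s$. For a
subspace $K$ of an $S$-space, with the induced subspaces $K_s$, put
$$\theta(K)=\sum_sv_s\dim(K/K_s)-d\dim K .$$
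Call $Z$ {\it good} if all $Z_{\ge s}$ are onto, so that
$\theta(E(Z))=0$, and if over the algebraic closure $\theta(K)>0$ for
all subspaces $0\ne K\ne E(Z)$. Then $E(Z)$ is stable in the sense of
King \cite{Ki}; see also \cite{FI}. The next lemma is a dimension count
in the manner of \cite{Sc}.

\begin{lemma}\label{good}
Over an algebraically closed field, a generic $Z$ is good, and
$E(Z)\not\cong E(Z')$ for a generic pair $(Z,Z')$.
\end{lemma}

\begin{proof}
The $Z_{\ge s}$ are generically onto by (\ref{null}). Suppose that a
generic $Z$ admits a subspace $0\ne K\ne E(Z)$ with $\theta(K)\le0$,
and take $K$ of least dimension $k$. Put $\kappa_s=\dim K/K_s$ and
$k_s=\dim G_s(K)$. We claim that $\kappa_s=\sum_{t\ge s}k_t$. This is
clear, except for $s=a_2$ in $({\sf N},4)$, where it amounts to
$K_{b_1}+K_{b_2}=K$. If this failed, a hyperplane $K'$ of $K$
containing both would have $\theta(K')\le\theta(K)-6+5<0$, contrary to
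the choice of $K$.

Fix $K$ and the numbers $k_s,\kappa_s$, and choose the blocks $Z_s$
from the top of $S$ downwards. The block $Z_s$ must have rank $k_s$ on
$K^s$, which is a condition of codimension $(v_s-k_s)(k-\kappa_s)$.
Since $K$ varies in dimension $k(d-k)$, for some such numbers we must
have $\sum(v_s-k_s)(k-\kappa_s)\le k(d-k)$. By (\ref{null}) this means
$$\theta(K)\ge k^2-k\sum_sk_s+\sum_{s\le t}k_sk_t=\sum_{s\le t}x_sx_t,
\qquad x_s=k_s-kv_s/d .$$
The last form is positive definite. On a chain it is
$\frac12\sum x_s^2+\frac12(\sum x_s)^2$, and on ${\sf N}$ it is the
form of the Dynkin diagram $A_4$. Also $x\ne0$, since $0<k<d$ and some
$v_s$ equals $1$. So $\theta(K)>0$, a contradiction.

Finally, if $E(Z)\cong E(Z')$, then $Z'=XZg$, with $g$ invertible and
$X_{st}=0$ unless $s\le t$. Up to a scalar, the pair $(X,g)$ has
$2d^2-1$ parameters, whereas $Z'$ has $2d^2$ entries.
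\end{proof}

\begin{proposition}\label{crit}
Over every field, computing the minimal rank is NP-hard for each
critical pattern, with entries in the prime field.
\end{proposition}

\begin{proof}
Suppose first that we have good tuples $Z^1,\dots,Z^n$ such that the
$E_i=E(Z^i)$ are pairwise nonisomorphic over the algebraic closure.
Assign to each $t\in S$ one of the three given matrices, called $y_t$,
using all three. Put
$$Q=E_1\oplus\dots\oplus E_n,\qquad
C_t(x_1,\dots,x_n)=\sum_iZ^i_tx_i\otimes y_te_i\in\F^{v_t}\otimes\F^m .$$
Let $K=\bigoplus_{i\in I}E_i$ with $|I|=m$. Since the $Z^i_{\ge s}$ are
onto, the map that $(C_t)_{t\ge s}$ induces on $K/K_s$ is a direct sum
of copies of the submatrices of the $y_t$, $t\ge s$, in the columns
$I$. So $K$ is admissible if and only if $I$ is a common basis.

Every admissible $K$ of dimension $md$ has this form. To see this,
extend scalars to the algebraic closure. We have
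$\dim K/K_s\le m\sum_{t\ge s}v_t$, so $\theta(K)\le0$ by (\ref{null}).
Regard $S$-spaces as quiver representations, with the inclusions as
arrows. The representations with $\theta=0$ on which $\theta\ge0$ for
all subrepresentations form an abelian category, and its simple objects
are the stable ones \cite{Ki}. In this category $K$ is a subobject of a
sum of pairwise nonisomorphic simple objects, and hence a sum of some
of them.

It remains to find the $Z^i$ in polynomial time. By Lemma \ref{good}
there is a nonzero polynomial in $(Z,Z')$ whose nonvanishing implies
that both tuples are good and nonisomorphic. Taking a norm, we may
assume that it is defined over the prime field. Substitute suitable
fixed powers of $\lambda$ for the entries of $Z$, and the same powers
of $\mu$ for those of $Z'$. This gives a family $Z(\lambda)$ and a
nonzero polynomial $\phi(\lambda,\mu)$ with the same property. In
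characteristic zero, choose integers $\lambda_1,\dots,\lambda_n$ one at
a time, with $\phi(\lambda_i,\cdot)\not\equiv0$ and
$\phi(\lambda_h,\lambda_i)\ne0$ for $h<i$. Each step excludes $O(n)$
values.

In characteristic $p$, fix $j$ with $p^j>\deg\phi$, so that
$\phi(\lambda,\lambda^{p^j})\not\equiv0$. Choose the $\lambda_i$ in
$\F_{p^k}$, where $k>j$ is prime. Require in addition that
$\phi(\lambda_i,\lambda_i^{p^j})\ne0$, and that
$\phi(\lambda,\lambda_i)\ne0$ for all conjugates $\lambda$ of the
earlier $\lambda_h$. Each step excludes $O(nk)$ values, so we can take
$k=O(\log n)$. The automorphisms of $\F_{p^k}$ that fix the isomorphism
class of $E_i$ form a proper subgroup of a group of prime order. Thus
all $nk$ conjugates of the $E_i$ are pairwise nonisomorphic. Now regard
$\Lambda$, $Q_s$ and $C_s$ as data over $\F_p$. Over the algebraic
closure they become the above construction for these $nk$ spaces and
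$k$ disjoint copies of the given problem. So an admissible subspace of
dimension $kmd$ exists over $\F$ exactly when there is a common basis.
\end{proof}

\section{Patterns that have a rank formula}

Write a partial matrix with pattern $S$ in blocks $T_{st}$, with one
extra index for the unlabelled rows and columns. A {\it test matrix} is
a block matrix $(\Omega_{st}\otimes T_{st})$, where the $\Omega_{st}$
are fixed matrices over $\F$ of compatible sizes, and $\Omega_{st}=0$
when $T_{st}$ is unknown. We say that $S$ {\it has a rank formula} if
the minimal rank is a function of the block sizes and of the ranks of
finitely many test matrices. The function may be arbitrary. Formula
(\ref{tri}) is of this kind.

\begin{theorem}\label{formula}
Let $\F$ be infinite. A finite poset $S$ has a rank formula if and only
if it contains neither $(1,1,1,1)$ nor $(1,2,2)$. In that case, in the
notation of Section 2, the minimal rank is the number of columns minus
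the maximum of $\sum m_N\dim N$ over the integers $m_N\ge0$ with
\begin{equation}\label{rado}
\sum_{N\in{\cal A}}m_N\le\dim\sum_{N\in{\cal A}}W_{s,N}
\end{equation}
for all $s$ and all ${\cal A}\subseteq\{N\in{\cal N}:s\in\supp N\}$.
\end{theorem}

\begin{proof}
Suppose that $S$ contains neither poset. Then it contains no critical
poset, and $\dim N\le2$ for $N\in{\cal N}$ by Theorem \ref{kl}. An
indecomposable $N$ of dimension two has three distinct lines among its
subspaces $N_t$. If $\dim G_s(N)=2$, their indices would form an
antichain together with $s$. So $\dim G_s(N)\le1$ always, and the
columns of $Y_{s,N}$ are generic vectors of $W_{s,N}$. By Rado's
theorem on independent transversals \cite{Ra}, the condition of
Proposition \ref{ip} is then (\ref{rado}).

The right hand side of (\ref{rado}) is the dimension of
$\bigoplus_{N\in{\cal A}}\Hom(N,Q)$ minus that of the kernel of an
evaluation map to $\Lambda/P_s$. Both spaces are solution spaces of
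fixed linear systems whose unknowns are the block components of
finitely many vectors. Each equation is a scalar relation between
components in the same block, or sets to zero a specified block row
applied to a scalar combination of the vectors. After eliminating the
equations of the first kind, both dimensions are nullities of test
matrices. So $S$ has a rank formula.

For the converse it suffices to treat the two posets themselves. In
each case we give partial matrices ${\cal T}(\lambda,\mu)$ whose
specified part is the direct sum of a part depending rationally on
$\lambda$ and a part depending rationally on $\mu$. Test matrices split
in the same way. So the ranks of finitely many of them are constant
when $\lambda$ and $\mu$ avoid a finite set, whether or not
$\lambda=\mu$. It is thus enough that the minimal rank detects whether
$\lambda=\mu$.

For $(1,1,1,1)$ take $\mu\ne1$ and
$${\cal T}=\begin{pmatrix}X&H_\mu^{-1}\\ H_\lambda&X'\end{pmatrix},\qquad
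H_\lambda=\begin{pmatrix}1&1\\1&\lambda\end{pmatrix},$$
with $X$ and $X'$ unknown diagonal matrices. The rank is
$2+\rank(H_\lambda-X'H_\mu X)$, which can be $2$ exactly when
$\lambda=\mu$.

For $(1,2,2)=\{t;\ a<a';\ b<b'\}$ let $N=\F^3$, with
$$N_t=\langle e_1+e_2+e_3\rangle,\quad
N_a=\langle e_3\rangle\subset N_{a'}=\langle e_2,e_3\rangle,\quad
N_b=\langle e_1\rangle\subset N_{b'}=\langle e_1,e_2\rangle .$$
Put $Q=N\oplus N=N\otimes\F^2$ and
$\varphi_\lambda(x)=x_1-x_2+\lambda(x_3-x_2)$. On pairs $(x,x')$ let
$$C_{a'}=x_1,\quad C_a=C_b=x_2,\quad C_{b'}=x_3,\quad
C_t=(\varphi_\lambda(x),\varphi_\mu(x')).$$
Let $K$ be admissible of dimension three. It meets each of $P_b$,
$P_{a'}\cap P_{b'}$, $P_a$ and $P_t$, as these have codimension two. So
it contains nonzero vectors $e_1\otimes u_1$, $e_2\otimes u_2$,
$e_3\otimes u_3$ and $(e_1+e_2+e_3)\otimes u$. The first three span
$K$, which forces $K=N\otimes u$. If $\lambda=\mu$, then $K\cap P_t$
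has dimension two and $K\cap Q_t$ has dimension one, a contradiction.
If $\lambda\ne\mu$, then $N\otimes(1,1)$ is admissible.
\end{proof}

The same two posets occur in Wille's description \cite{Wi} of the
posets that generate a finite free modular lattice. Comparing Theorems
\ref{main} and \ref{formula}, we see that over an infinite field the
two virtues of (\ref{tri}) come apart. The pattern $(1,2,2)$ has a
polynomial algorithm but no rank formula. Each pattern $(1,1,n)$ has a
rank formula, but evaluating these formulas is NP-hard when $n$ is part
of the input.

Our theorems classify posets, with all labels available for both rows
and columns. They do not classify individual bipartite patterns, which
may be easier than the poset used to describe them. Finally, the bound
on the field size enters only through Proposition \ref{ip} and Lemma
\ref{gen}, and we have not been able to remove it.

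\begin{conjecture}
Theorem \ref{main}(i) holds for every finite field.
\end{conjecture}

\end{document}
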